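# Privacy Makes Confidence Additive: High Probability Utility Bounds for Differentially Private Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility bounds for differentially private (DP) learning are often proved in expectation. The standard way to make them hold with probability $1-\xi$ multiplies the sample size by $\log(1/\xi)$. We show that privacy itself removes this factor. For any bounded pointwise or pairwise loss and $\epsilon\le1$, every $\epsilon$-DP learner can be turned into an $\epsilon$-DP learner that uses a constant factor more records. With probability $1-\xi$, its excess population risk is at most twice the original expectation plus $O(\sqrt{\log(1/\xi)/n}+\log(1/\xi)/(n\epsilon))$. This holds for each distribution separately and needs no convexity or smoothness. Under $(1,\delta)$-DP, the worst-case factor is $\Theta(1+\log(1/\xi)/\log(1/\delta))$, and the same factor also reduces $\delta$ to $\delta\xi$. Without privacy, no constant factor suffices, even for pairwise problems that are properly learnable under every distribution. The main tool is a reverse hypercontractive inequality for subsampling.

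## 1 Introduction

Pairwise learning covers tasks such as ranking and metric learning, in which the loss depends on two records. A private model is usually trained once, because retraining spends more of the privacy budget. It is therefore important that a single run be accurate with high probability.

Kang, Liu, Li and Wang (2021) study gradient perturbation for non-convex pairwise losses. They state an excess population risk of order $\sqrt p/(n\epsilon)$ in expectation, but only $\sqrt p/(\sqrt n\epsilon)$ with high probability. Their gap raises a question about private learning as a whole: how much does high confidence cost, compared with a guarantee in expectation?

A learner can fail because of its own noise or because of an unlucky sample. Rerunning it deals with the first cause. For the second, the classical remedy is to train on $\log(1/\xi)$ disjoint samples. We show that, for a private learner, overlapping subsamples of one moderately larger sample are enough. The contributions are as follows.

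**Additive Cost of Confidence.** We give a black-box transformation that preserves pure privacy, uses a constant factor more data, and adds only error terms that are unavoidable in general. It applies to excess risk, to fast rates under quadratic growth, and to stationary points of non-convex risks.

**The Optimal Factor under Approximate Privacy.** At $\epsilon=1$ we prove matching upper and lower bounds of order $1+\log(1/\xi)/\log(1/\delta)$. In particular, for a learner on $m$ records with $\delta=m^{-2}$, both $\delta$ and $\xi$ can be made any fixed inverse polynomial in $m$ at a constant factor in sample size.

**Necessity of Privacy.** We construct non-private pairwise problems in which every algorithm needs a factor of order $\log^{1/6}(1/\xi)$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm and its privacy guarantee, and Section 5 gives the utility and lower bounds. Comparisons, examples and conclusions follow in Sections 6–8. Proofs are in the Appendix.

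## 2 Related Work

Private pairwise learning was studied by Huai et al. (2020), Xue et al. (2021) and Kang et al. (2021). These works analyze particular algorithms under convexity or the Polyak–Łojasiewicz (PL) condition.

Boosting the confidence by independent repetition is classical (Schapire, 1990; Shalev-Shwartz et al., 2010). Wang, Lei and Fienberg (2016, Theorem 25) give a private version for general learning problems. It loses a factor $\log(1/\xi)$ in sample size, and such repetition remains in use (Dharangutte and Sanyal, 2026). Additive bounds are known under extra structure, such as uniform stability (Feldman and Vondrák, 2019; Nguyen-Cung and Nguyen, 2026) or a worst-case leave-one-out guarantee (Aden-Ali et al., 2023; Dughmi et al., 2024). Privacy also implies generalization with high probability (Bassily et al., 2016), but with an error of order $\epsilon$, which does not vanish as $n$ grows.

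The closest work is private selection (Liu and Talwar, 2019; Papernot and Steinke, 2022; Cohen et al., 2023). It boosts success over the algorithm's coins on a *fixed* dataset. We use it as a component. The new step shows that good candidates can be found even when the dataset is atypical.

Reverse hypercontractivity and its tensorization are due to Borell (1982), with extensions by Mossel, Oleszkiewicz and Sen (2013). Bun et al. (2023) reduce $\delta$ through replicability, at a roughly quadratic cost in samples. Our reduction of $\delta$ applies the interlacing idea of the shifted inverse mechanism (Fang et al., 2022) to output measures. Averaging scores over subsamples to obtain privacy also appears in arXiv:2612.50950.

## 3 Preliminaries

### 3.1 Differential Privacy

Two datasets are *adjacent* if they differ in one position. All spaces and maps are assumed measurable.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. It is $\epsilon$-DP if $\delta=0$.

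Throughout, $0<\epsilon\le1$, $0<\xi<1$ and
$$k=\log(5/\xi).$$
The letters $c,C$ and the $O(\cdot)$ notation stand for absolute constants.

### 3.2 Pairwise Learning

Let $\mathcal C$ be a set of models, $\mathcal D$ a data universe and $\ell:\mathcal C\times\mathcal D\times\mathcal D\to\mathbb R$ a bounded loss. Pointwise losses are those that ignore the last argument. Define
$$L(\theta;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\theta;z_i,z_j),\qquad L_{\mathcal P}(\theta)=\mathbb E_{z,z'\sim\mathcal P}\,\ell(\theta;z,z'),$$
and $Err_{\mathcal P}(\theta)=L_{\mathcal P}(\theta)-\inf_{\mathcal C}L_{\mathcal P}$. Learners return elements of $\mathcal C$. In utility statements, records are i.i.d. from $\mathcal P$.

**Definition 2.** A *score with sensitivity $\Delta$* is a function $F:\mathcal C\times\mathcal D^N\to\mathbb R$ such that $|F(\theta;D)-F(\theta;D')|\le\Delta$ for all $\theta$ and all adjacent $D,D'$. Its mean is $F_{\mathcal P}(\theta)=\mathbb E_{D\sim\mathcal P^N}F(\theta;D)$.

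## 4 Confidence Amplification by Private Subsampling

The method runs a given learner on overlapping subsamples of half the data. It then selects a candidate using the other half.

**Algorithm 1.**

**Input:** A learner $\mathcal A$ on $m$ records, an integer $\lambda\ge1$, a dataset of $n=2N$ records with $N=100\lambda m$, and a score $F$ with sensitivity $\Delta$.

**Parameters:** $q=e^{-k/\lambda}$ and $T=\lceil32k/q^2\rceil$.

1. Split the dataset into halves $D_1,D_2$. Arrange $D_1$ in $m$ rows of length $100\lambda$.
2. Draw $u\in[0,1]$ with $\mathbb P[u\le x]=x^\lambda$, and then $K\sim\mathrm{Bin}(T,u)$.
3. For $j=1,\dots,K$, choose one record uniformly from each row and run $\mathcal A$ on these records to obtain $\theta_j$.
4. Return the candidate $\theta_{priv}$ that minimizes $F(\theta_j;D_2)-2\Delta Y_j/\epsilon$, where the $Y_j$ are independent standard Gumbel variables. If $K=0$, return a fixed model.

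The algorithm needs to know neither $\mathcal P$ nor the accuracy of $\mathcal A$.

### 4.1 Privacy Guarantees

**Theorem 1.** *If $\mathcal A$ is $(\epsilon,\delta_0)$-DP, then Algorithm 1 is $(\epsilon,\delta_0e^{3k/\lambda})$-DP.*

The proof is in Appendix A.

**Remark 1.** For pure privacy, $\lambda=1$ works for every $\xi$. For $\delta\le1/32$, an $(\epsilon,\delta)$-DP output results from either of two choices:

- $\lambda=1$ and $\delta_0=\delta(\xi/5)^3$;
- $\lambda=\lceil3k/\log(1/\delta)\rceil$ and $\delta_0=\delta^2$.

Both satisfy the condition $\delta_0\le q/32$ used below. The number of calls to $\mathcal A$ is $O(k\,\xi^{-2/\lambda})$, which is polynomial in $n$ when $\xi$ is inverse polynomial.

## 5 Utility Bounds

### 5.1 High Probability Bound

For a positive random variable $X$ and $t\ne0$, write $\|X\|_t=(\mathbb EX^t)^{1/t}$.

**Lemma 1 (Reverse hypercontractivity for subsampling).** *Let $g:\mathcal D^m\to(0,\infty)$ satisfy $g(S)\le e\,g(S')$ for adjacent $S,S'$. Fill an $m\times100\lambda$ array with i.i.d. records from $\mathcal P$. Let $U$ be the average of $g$ over all choices of one record from each row. Then*
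$$\|U\|_{-\lambda}\ge\|g(S)\|_{1/2},\qquad S\sim\mathcal P^m.$$

The inequality does not depend on $m$ or $\mathcal P$. The ratio condition is essential. If $g$ indicates that $S$ contains a point from a set of mass $1/m$, then $U=0$ with probability about $e^{-100\lambda}$. Privacy supplies the ratio condition when $g$ is the learner's probability of success.

**Theorem 2.** *Let $\mathcal A$ be $(\epsilon,\delta_0)$-DP with $\delta_0\le q/32$. Let $\mathcal P$ and $r$ satisfy $\mathbb P[F_{\mathcal P}(\mathcal A(S))\le r]\ge1/4$ for $S\sim\mathcal P^m$. Then, with probability at least $1-\xi$,*
$$F_{\mathcal P}(\theta_{priv})\le r+4\Delta\sqrt{Nk}+\frac{12\Delta k}{\epsilon}.$$

For fast rates we use quadratic growth, a standard consequence of the PL condition (Karimi et al., 2016).

**Definition 3.** A function $f$ has *$\mu$-quadratic growth* on $\mathcal C\subset\mathbb R^p$ if $f(\theta)-\min_{\mathcal C}f\ge\frac\mu2\,\mathrm{dist}(\theta,\arg\min_{\mathcal C}f)^2$ for all $\theta\in\mathcal C$.

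**Corollary 1.** *Let $\mathcal A$ be $(\epsilon,\delta_0)$-DP with $\delta_0\le q/32$, and put $\alpha_{\mathcal P}=\mathbb E\,Err_{\mathcal P}(\mathcal A(S))$. For each case below there is a score such that, for every $\mathcal P$, the bound holds with probability at least $1-\xi$.*

*(a) If $0\le\ell\le M_\ell$, then*
$$Err_{\mathcal P}(\theta_{priv})\le2\alpha_{\mathcal P}+CM_\ell\left(\sqrt{\frac kn}+\frac k{n\epsilon}\right).$$

*(b) If $\mathcal C\subset\mathbb R^p$ is compact, $\ell$ is $G$-Lipschitz in $\theta$, and the empirical risk of every dataset with at least $N$ records has $\mu$-quadratic growth, then*
$$Err_{\mathcal P}(\theta_{priv})\le4\alpha_{\mathcal P}+\frac{CG^2}\mu\left(\frac kn+\frac{k^2}{n^2\epsilon^2}\right).$$

*(c) If $\mathcal C=\mathbb R^p$ and $\ell$ is differentiable and $G$-Lipschitz in $\theta$, then*
$$\|\nabla L_{\mathcal P}(\theta_{priv})\|_2\le2\,\mathbb E\|\nabla L_{\mathcal P}(\mathcal A(S))\|_2+CG\left(\sqrt{\frac kn}+\frac k{n\epsilon}\right).$$

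These results are proved in Appendix B.

**Remark 2.** Under pure privacy, both additive terms in (a) are necessary, by standard two-point arguments. Take the loss $\mathbf 1\{\theta\ne z\}$ and coins with means $(1\pm v)/2$, where $v\le1/2$. A wrong answer costs $v$. Every test errs on one of the coins with probability at least $ce^{-Cnv^2}$. By coupling and group privacy, every $\epsilon$-DP test also errs with probability at least $ce^{-2\epsilon nv}$.

### 5.2 Approximate Privacy without Loss in $\delta$

Theorem 1 increases $\delta$. At $\epsilon=1$, the following lemma compensates for the increase.

**Lemma 2.** *Let $m\ge64$ and $e^{-m}\le\delta\le m^{-2}$, and let $\mathcal A$ be $(1,\delta)$-DP on $m$ records. For every integer $s\ge1$, there is a $(1,\delta^s)$-DP algorithm $\mathcal B$ on $120sm$ records such that, for every $\mathcal P$ and every event $E$,*
$$\mathbb P[\mathcal B(D)\in E]\ge\mathbb P[\mathcal A(S)\in E]-\tfrac14.$$

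**Theorem 3.** *Let $\mathcal A,m,\delta$ be as in Lemma 2, and let $0\le\ell\le1$. There is a $(1,\delta\xi)$-DP learner on*
$$n=O\left(m\left(1+\frac{\log(1/\xi)}{\log(1/\delta)}\right)\right)$$
*records whose excess risk, for every $\mathcal P$, is at most $2\alpha_{\mathcal P}+C\sqrt{k/n}$ with probability at least $1-\xi$.*

The proofs are in Appendix C. Unlike Algorithm 1, the construction in Lemma 2 uses the full output distributions of $\mathcal A$, and we do not claim that it is efficient.

### 5.3 Lower Bounds

The factor in Theorem 3 is optimal, even if the new learner need not be private.

**Theorem 4.** *Let $0<\delta\le1/e$ and $m\ge80\log(1/\delta)$. There are a loss in $[0,1]$ and a family of distributions with the following properties.*

1. *Some $(1,\delta)$-DP learner on $m$ records has expected excess risk at most $\delta$ throughout the family.*
2. *Every learner on $n$ records has excess risk $1/2$ with probability at least $\frac12\delta^{80n/m}$ for some member of the family.*

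Thus failure probability $\xi$ requires $n\ge m\log(1/(2\xi))/(80\log(1/\delta))$. Next, the exponent in the number of calls has the right order among methods that rerun $\mathcal A$ on the given records.

**Proposition 1.** *Let $m\ge256\log(4T)$. Consider a black-box procedure that makes at most $T$ calls on adaptively chosen $m$-tuples of its $n$ records, with repetitions allowed. For some problem and distribution, there is a $1$-DP learner with zero excess risk with probability at least $1/2$, for which all calls return excess risk $1$ with probability at least $\frac15(4T)^{-256n/m}$.*

Theorem 4 uses a restricted family of distributions. One might hope that accuracy under *all* distributions could replace privacy. For pairwise losses it cannot.

**Theorem 5.** *For every integer $b\ge1600$, there is a pairwise problem with finite $\mathcal C,\mathcal D$ and $0\le\ell\le1$ with the following properties.*

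1. *For $1600b^5\le m\le b^6$, some learner on $2m$ records has, under every distribution, expected excess risk at most*
$$\alpha=b^{-2}e^{-c(m/b^5)^6}+C\sqrt{\log m/m}.$$
2. *For $7\le n\le b^6$, every learner on $n$ records has, under some distribution, excess risk at least $b^{-2}/12$ with probability at least $\frac14e^{-(n/b^5)^6}$.*

**Remark 3.** Fix any constant $C_0$. Take $m=C_1b^5$, with $C_1$ large in terms of $C_0$, and let $b\to\infty$ with $\xi<1/12$ fixed. Eventually $C_0(\alpha+\sqrt{k/m})<b^{-2}/12$. Reaching this accuracy with probability $1-\xi$ then requires
$$n\ge(m/C_1)\log^{1/6}(1/(4\xi)).$$
So Corollary 1(a) fails for non-private learners, whatever the constants.

The lower bounds are proved in Appendix D.

## 6 Comparisons

Table 1 gives the factor in sample size needed to pass from expectation to probability $1-\xi$, allowing the additive terms of Corollary 1(a).

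**Table 1.** The cost of confidence.

| Result | Given learner | New learner | Sample factor |
|---|---|---|---|
| Repetition (Wang et al., 2016) | private | private | $O(k)$ |
| Corollary 1 | $\epsilon$-DP | $\epsilon$-DP | $O(1)$ |
| Corollary 1 | $(\epsilon,\delta^2)$-DP | $(\epsilon,\delta)$-DP | $O(1+k/\log(1/\delta))$ |
| Theorem 3 | $(1,\delta)$-DP | $(1,\delta\xi)$-DP | $O(1+k/\log(1/\delta))$ |
| Theorem 4 | $(1,\delta)$-DP | arbitrary | $\Omega(k/\log(1/\delta))$ |
| Theorem 5 | non-private, all distributions | arbitrary | $\Omega(k^{1/6})$ |

### Technological Novelty

**For Upper Bounds.** Classical reverse hypercontractivity concerns resampling from $\mathcal P$, which a learner cannot do. Subsampling is available to the learner, but satisfies no such inequality for general functions. Lemma 1 restores the inequality for the functions that privacy produces. A dataset as rare as $e^{-k}$ therefore still yields a good candidate with probability $e^{-O(k)}$. Selecting among $e^{O(k)}$ candidates has only an additive statistical cost.

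**For Lower Bounds.** In Theorem 5, a six-fold collision reveals the optimal model. A distribution that avoids collisions must have heavy atoms, which the learner can memorize. A squared mean, which is a pairwise risk, caps the benefit of memorization. This cap keeps the problem learnable under every distribution.

## 7 Examples

**Example 1 (Bipartite Ranking and Metric Learning).** The logistic losses for these tasks are convex and $G$-Lipschitz on a Euclidean unit ball of dimension $p$ when the data are bounded. Grouping the records into disjoint pairs gives a pointwise convex problem. For $\delta_0\le m^{-2}$, Bassily et al. (2019) give an $(\epsilon,\delta_0)$-DP learner with expected excess risk $O(G/\sqrt m+G\sqrt{p\log(1/\delta_0)}/(m\epsilon))$. Subtracting $\ell(0;z,z')$ puts the loss in $[-G,G]$. For $\delta\le n^{-2}$, Corollary 1(a) then gives an $(\epsilon,\delta)$-DP learner with, with probability $1-\xi$,
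$$Err_{\mathcal P}(\theta_{priv})\le CG\left(\sqrt{\frac kn}+\frac{\sqrt{p\log(1/(\delta\xi))}+k}{n\epsilon}\right).$$

**Example 2 (Non-convex Gradient Perturbation).** Under the assumptions of Corollary 1(b), any expectation bound of order $\sqrt p/(n\epsilon)$ gives a high probability bound of the same order, up to logarithms, when $n\epsilon\ge1$. A gap of $\sqrt n$ between the two kinds of bound is therefore never intrinsic in this setting.

**Example 3 (Corrupted Data).** Georgiev and Hopkins (2022) observe that private algorithms with very high success probability are robust. For bounded risks under pure privacy, an expectation bound now suffices. Run Algorithm 1 with $\lambda=1$ and failure probability $\xi e^{-\epsilon\eta n}$. By group privacy, its guarantee holds with probability $1-\xi$ after an adversary replaces any $\eta n$ records. This adds $O(M_\ell(\sqrt{\epsilon\eta}+\eta))$ to the bound in Corollary 1(a).

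## 8 Conclusions

Under pure privacy, expectation bounds imply high probability bounds at a constant factor in sample size, for arbitrary bounded pairwise losses. Under $(1,\delta)$-DP, the same holds down to $\xi=\delta^{O(1)}$, and we determined the optimal factor beyond that point. Two questions remain open here: the optimal factor under approximate privacy as $\epsilon\to0$, and whether the exponent $1/6$ in Theorem 5 is optimal.

## Appendix A. Proof of Theorem 1

We use the following case of Cohen et al. (2023, Theorem 1).

> Let $\mathcal M$ be $(\epsilon',\delta')$-DP with ordered outputs. Draw $u\in[0,1]$ with $\mathbb P[u\le x]=x^\lambda$, run $\mathcal M$ independently $\mathrm{Bin}(T,u)$ times, and return the best output. The result is $((2+\lambda)\epsilon',T\delta')$-DP.

Put $R=100\lambda$. Suppose first that the changed record lies in $D_1$, and fix an event $E$ and the choices in all other rows. For a record $z$ in the remaining position, let
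$$h(z)=\mathbb P[\mathcal A\in E\mid z]+\frac{\delta_0}{e^\epsilon-1}.$$
Privacy gives $\sup h\le e^\epsilon\inf h$. Replacing one record in the row increases the row average of $h$ by at most $(e^\epsilon-1)\inf h/R$, and hence by a factor of at most $1+(e^\epsilon-1)/R$.

Averaging over the other rows shows that one candidate is $(2\epsilon/R,\delta_0/R)$-DP in $D_1$. Attaching its noisy score is post-processing. We have $(2+\lambda)2\epsilon/R\le\epsilon$ and
$$T/R\le(k/\lambda)e^{2k/\lambda}\le e^{3k/\lambda},$$
so the quoted result gives the claim.

If the changed record lies in $D_2$, condition on the candidates. Step 4 chooses $j$ with probability proportional to $\exp(-\epsilon F(\theta_j;D_2)/(2\Delta))$. This is the $\epsilon$-DP exponential mechanism (McSherry and Talwar, 2007). ∎

## Appendix B. Proofs of the Utility Bounds

### B.1 Proof of Lemma 1

**One row.** Let $m=1$ and $R=100\lambda$. Normalize $\mathbb Eg=1$, so that $1/e\le g\le e$, and put $v=\mathrm{Var}(g)$. Since $|g(z)-g(z')|\le2\sqrt e\,|\sqrt{g(z)}-\sqrt{g(z')}|$,
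$$\|g\|_{1/2}=1-\mathrm{Var}(\sqrt g)\le1-\frac v{4e}\le e^{-v/11}.\tag{1}$$

Let $X_j=1+\frac1R\sum_{i\le j}(g(z_i)-1)$. Then $X_0=1$, $X_R=U$ and $X_j\ge1/e$. Write $X_j=X_{j-1}(1+Y)$. Conditionally on the past, $Y$ has mean zero, $Y\ge-e/R$, and $\mathbb EY^2\le e^2v/R^2$.

Taylor's theorem and the bound $(1-e/R)^{\lambda+2}\ge1-3e/100$ give
$$(1+Y)^{-\lambda}\le1-\lambda Y+\frac{\lambda(\lambda+1)}2(1-e/R)^{-\lambda-2}Y^2\le1-\lambda Y+1.1\lambda^2Y^2.$$
Iterating over $j$,
$$\mathbb EU^{-\lambda}\le\exp(1.1e^2\lambda^2v/R)\le e^{\lambda v/11}.$$
Together with (1), this proves the case $m=1$.

**Induction.** Let $H(z)$ be the average of $g(z,\cdot)$ over the choices in rows $2,\dots,m$. With these rows fixed, $\sup H\le e\inf H$, and $U$ is the average of $H$ over row 1. The one-row case gives
$$\mathbb E[U^{-\lambda}\mid\text{rows }2,\dots,m]\le\big(\mathbb E_z\sqrt{H(z)}\big)^{-2\lambda}.$$
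Therefore
$$\|U\|_{-\lambda}^{1/2}\ge\big\|\mathbb E_z\sqrt{H(z)}\big\|_{-2\lambda}\ge\mathbb E_z\|H(z)\|_{-\lambda}^{1/2}\ge\mathbb E_z\|g(z,\cdot)\|_{1/2}^{1/2}=\mathbb E\sqrt g.$$
The second inequality is the reverse Minkowski inequality, that is, concavity of $\|\cdot\|_{-2\lambda}$. The third is the induction hypothesis. ∎

### B.2 Proof of Theorem 2

Call $\theta$ *good* if $F_{\mathcal P}(\theta)\le r$. Let $f(S)=\mathbb P[\mathcal A(S)\text{ is good}\mid S]$ and $g=f+q/32$. For adjacent $S,S'$,
$$g(S)\le ef(S')+2q/32\le e\,g(S').$$
Also $\|g\|_{1/2}\ge(\mathbb Ef)^2\ge1/16$. Lemma 1 and Markov's inequality give
$$\mathbb P[U<q/16]\le(q/16)^\lambda\,\mathbb EU^{-\lambda}\le q^\lambda=e^{-k}.$$

Note that $k+\log(2T)\le6k$. Each of the following five steps contributes at most $e^{-k}=\xi/5$ to the failure probability.

1. Given $D_1$, each candidate is good with probability $U-q/32\ge q/32$.
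2. We have $u\ge q$.
3. Given steps 1 and 2, some candidate is good, since $(1-q^2/32)^T\le e^{-k}$.
4. Every candidate satisfies $|F(\theta_j;D_2)-F_{\mathcal P}(\theta_j)|\le\Delta\sqrt{3Nk}$. The candidates are independent of $D_2$, so this follows from McDiarmid's inequality and a union bound.
5. The selected value of $F(\cdot;D_2)$ exceeds the smallest by at most $2\Delta(k+\log T)/\epsilon\le12\Delta k/\epsilon$. This follows from the selection probabilities in Appendix A.

Steps 3–5 imply the bound. ∎

### B.3 Proof of Corollary 1

By Markov's inequality, a nonnegative variable is at most twice its mean with probability at least $1/2$. This supplies the hypothesis of Theorem 2 in each case.

**(a)** Take $F=L$, $\Delta=2M_\ell/N$ and $r=\inf L_{\mathcal P}+2\alpha_{\mathcal P}$.

**(b)** Suppose that $f_1,f_2$ have $\mu$-quadratic growth and that $f_1-f_2$ is $a$-Lipschitz. Put $x_i=\sqrt{f_i(\theta)-\min f_i}$. Comparing $\theta$ with its nearest minimizer of $f_1$ gives $x_1^2\le x_2^2+a\sqrt{2/\mu}\,x_1$. By symmetry,
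$$|x_1-x_2|\le a\sqrt{2/\mu}.\tag{2}$$

Replacing or deleting one of $j$ records changes the empirical risk by a $(4G/j)$-Lipschitz function. Hence the score
$$F(\theta;D)=\sqrt{L(\theta;D)-\min L(\cdot;D)}$$
has sensitivity $\Delta$ with $\Delta^2=32G^2/(\mu N^2)$.

Let $a_j$ be the expected minimum empirical risk on $j$ records. The function $L(\cdot;D)$ is the average of its $j$ leave-one-out versions. Evaluating this identity at a minimizer of $L(\cdot;D)$ and applying (2) gives $a_j\le a_{j-1}+32G^2/(\mu j^2)$ for $j>N$. Compactness and the Lipschitz condition give a uniform law of large numbers, so $a_j\to\min L_{\mathcal P}$. Also $a_N\le\min L_{\mathcal P}$. Summing,
$$0\le\min L_{\mathcal P}-a_N\le N\Delta^2.$$

Now $\mathbb EF(\theta;D)^2=L_{\mathcal P}(\theta)-a_N$, and the Efron–Stein inequality gives $\mathrm{Var}\,F\le N\Delta^2$. Therefore
$$|F_{\mathcal P}(\theta)^2-Err_{\mathcal P}(\theta)|\le N\Delta^2.$$
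Apply Theorem 2 with $r=\sqrt{2\alpha_{\mathcal P}+N\Delta^2}$, and square using $(x+y)^2\le2x^2+2y^2$.

**(c)** Take $F=\|\nabla L\|_2$ and $\Delta=4G/N$. Jensen's inequality and the vector Efron–Stein inequality give
$$\|\nabla L_{\mathcal P}\|_2\le F_{\mathcal P}\le\|\nabla L_{\mathcal P}\|_2+\sqrt N\Delta.$$
Apply Theorem 2. ∎

## Appendix C. Proofs for Approximate Privacy

### C.1 Proof of Lemma 2

Randomly permuting the input makes $\mathcal A$ symmetric. It affects neither privacy nor the output law on i.i.d. data. Put
$$\Lambda=\log(1/\delta),\qquad N=120sm,\qquad a=\frac1{20s},\qquad\tau=\lceil4s\Lambda\rceil.$$
Then $a\tau\le\Lambda/4$. Since $\Lambda\le m$, we also have $N-m-\tau\ge N/2$.

**Construction.** Fix $D\in\mathcal D^N$. For an $m$-subset $I\subset[N]$, let $\nu_I$ be the law of $\mathcal A(D_I)$. With $I$ uniform and $J\subset[N]$, define the measures
$$\pi_J^D=\mathbb E_I\big[\nu_I\mathbf 1\{I\cap J=\emptyset\}\big],\qquad w_t^D=\min_{|J|\le t}e^{a|J|}\pi_J^D,\qquad w^D=\sum_{t=0}^\tau c_tw_t^D.$$
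The minimum is taken pointwise on densities, and the weights $c_t\propto e^{t/2}$ sum to one. The algorithm $\mathcal B$ samples from $w^D$ after normalization.

**Little mass is lost.** For $i\in I$ and $j\notin I$, privacy gives
$$\nu_I\le e\,\nu_{I-i+j}+\beta_{I,i,j},$$
where $\beta_{I,i,j}$ is a positive measure of mass at most $\delta$. Set
$$\beta_i=\mathbb E_I\Big[\mathbf 1\{i\in I\}\frac2N\sum_{j\notin I}\beta_{I,i,j}\Big],\qquad\beta=\sum_i\beta_i.$$
The measure $\beta$ has mass at most $2m\delta$.

Fix $J$ with $|J|<\tau$, and $i\notin J$. For each $I$ that contains $i$ and avoids $J$, average the privacy inequality over $j\notin I\cup J$. There are $N-m-|J|\ge N/2$ such $j$. Each $m$-set avoiding $J\cup\{i\}$ occurs as $I-i+j$ exactly $m$ times. Hence
$$\pi_J^D-\pi_{J\cup\{i\}}^D\le\frac{2em}N\pi_{J\cup\{i\}}^D+\beta_i,$$
and so $\pi_J^D\le e^a\pi_{J\cup\{i\}}^D+\beta_i$.

Adding the elements of $J$ one at a time gives $\pi_\emptyset^D\le e^{a|J|}\pi_J^D+e^{a\tau}\beta$ whenever $|J|\le\tau$. The error measure does not depend on $J$, so
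$$\pi_\emptyset^D-e^{a\tau}\beta\le w^D\le\pi_\emptyset^D.$$
The mass of $e^{a\tau}\beta$ is at most $2m\delta^{3/4}\le2/\sqrt m\le1/4$. Thus $w^D$ has mass in $[3/4,1]$, and
$$\mathbb P[\mathcal B(D)\in E\mid D]\ge\pi_\emptyset^D(E)-\tfrac14.$$
Averaging over $D$ proves the accuracy claim.

**Privacy.** If $D,D'$ differ at position $i$, then $\pi^D_{J\cup\{i\}}=\pi^{D'}_{J\cup\{i\}}\le\pi_J^{D'}$. Hence $w_{t+1}^D\le e^aw_t^{D'}$, and
$$w^D(E)\le c_0+e^{1/2+a}w^{D'}(E).$$
Normalization costs a factor of at most $4/3$. Finally, $\frac43e^{1/2+a}\le e$ and $\frac43c_0\le\frac43e^{-\tau/2}\le\delta^s$. ∎

### C.2 Proof of Theorem 3

Apply Lemma 2 with $s=1+\lceil4k/\Lambda\rceil$. The learner $\mathcal B$ is $(1,\delta e^{-4k})$-DP and has excess risk at most $2\alpha_{\mathcal P}$ with probability at least $1/4$.

Apply Algorithm 1 to $\mathcal B$, with $\lambda=1$ and $F=L$. It uses $n=24000sm$ records. Theorem 1 gives $(1,\delta e^{-k})$-DP. Theorem 2 gives the risk bound, since $\Lambda\le m$ implies $n\ge k$. ∎

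## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

Let $\mathcal C=\mathbb N$. A record is $z=(x,y)$, with $x\in\{0,1\}^{\mathbb N}$ and $y\in\mathbb N\cup\{\bot\}$. The loss is $\ell(\theta;z,z')=x_\theta$. Put $\Lambda=\log(1/\delta)\ge1$ and $\rho=40\Lambda/m\le1/2$.

Under $\mathcal P_j$, we have $x_j=0$ and the other coordinates are independent fair bits. Independently, $y=j$ with probability $\rho$, and otherwise $y=\bot$. Every $\theta\ne j$ has excess risk $1/2$.

**The private learner.** Add Laplace noise of scale 2 to each nonzero label count, and release the labels whose noisy count exceeds $2\log(2/\delta)+1$. This stability-based histogram is $(1,\delta)$-DP (Vadhan, 2017, Theorem 3.5). Return a released label other than $\bot$ if there is one, and a fixed model otherwise.

The count of $j$ is at least $20\Lambda$ except with probability $e^{-5\Lambda}$, and the threshold is at most $5\Lambda$. So the learner fails with probability at most $e^{-5\Lambda}+e^{-7\Lambda}\le\delta$.

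**Arbitrary learners.** Draw $j$ uniformly from $[M]$, where $M=2^{n+1}$. With probability $(1-\rho)^n\ge\delta^{80n/m}$, all labels are $\bot$. In that case the posterior of $j$ is uniform on the coordinates in $[M]$ that vanish in every record. The conditional probability of finding $j$ is at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}(M-1,2^{-n})}\le\frac{2^n}M=\frac12.\qquad∎$$

### D.2 Proof of Proposition 1

Let $\mathcal C=\{0,1\}$ and $\ell(\theta;z,z')=\theta$. Let $\mathcal P$ be uniform on $[M]$, with $M$ large and even, and let $W$ be a uniformly random half of $[M]$.

The learner $\mathcal A_W$ counts the number $X$ of distinct input records in $W$. It returns $0$ with log-odds $X-m/2+2\sqrt m$, so it is $1$-DP. By Chebyshev's inequality, for large $M$ it succeeds with probability at least $1/2$ for every $W$.

As $M\to\infty$, the $n$ records are distinct with probability tending to one. Given the records, their membership bits converge in law to independent fair bits. Fix the records and the procedure's coins. This fixes the sequence of calls that it makes while all answers are $1$.

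Suppose for the moment that the bits are independent with mean $1/2-v$, where $v=8\sqrt{\log(4T)/m}\le1/2$. For each fixed call, Hoeffding's inequality gives $X\le m/2-vm/2$ except with probability $e^{-v^2m/2}\le1/(4T)$. On that event, the answer is $0$ with probability at most $e^{2\sqrt m-vm/2}\le1/(4T)$. Thus all answers are $1$ with probability at least $1/2$.

The likelihood ratio of the biased bits to fair bits has second moment $(1+4v^2)^n$. By Cauchy–Schwarz, under fair bits all answers are $1$ with probability at least
$$\tfrac14e^{-4v^2n}=\tfrac14(4T)^{-256n/m}.$$
Take $M$ large, and fix a $W$ that attains at least the average. ∎

### D.3 Proof of Theorem 5

**Construction.** Put $B=b^6$ and $\gamma=b^{-2}$. Let $V$ consist of $B$ bins with $2b$ vertices each. Let $\mathcal I$ be the family of subsets of $V$ that have at most five vertices in every bin.

A *key* is a vector $h\in\{0,1\}^{\mathcal I}$. A record is $z=(v,x)$, where $v\in V$ and $x$ specifies a bit $x_I$ for each $I\in\mathcal I$ with $v\notin I$. This is the secret-sharing pattern of Ito, Saito and Nishizeki (1987). For two records, or a record and a key, let $\chi=1$ if they disagree on a coordinate that both specify, and $\chi=0$ otherwise.

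There are three kinds of model:

- a default model, with loss $\gamma$;
- a key $h$, with loss $\chi(z,z')+\gamma\chi(z,h)$;
- a table $\phi=(j/B)\mathbf 1_W$, where $W\subset V$, $|W|\le B$ and $j\in\{0,\dots,B\}$, with loss $\chi(z,z')+(\phi(v)-1/b)(\phi(v')-1/b)$.

The losses lie in $[-1,2]$. Replacing $\ell$ by $(\ell+1)/3$ at the end gives the stated normalization. With $\kappa=\mathbb E\chi(z,z')$, the three risks are
$$\gamma,\qquad\kappa+\gamma\,\mathbb E\chi(z,h),\qquad\kappa+(\mathbb E\phi(v)-1/b)^2.\tag{3}$$

**Part 1.** Six records at distinct vertices of one bin specify every coordinate between them, because no $I\in\mathcal I$ contains all six vertices. They define a key by taking each bit from the first record that specifies it.

From the first $m$ records, list the default model, all keys obtained in this way, and all tables with $W$ equal to the observed vertex set. The list has at most $3m^6$ members. Choose an empirical risk minimizer from the list on the other $m$ records. By McDiarmid's inequality, this choice costs $O(\sqrt{\log m/m})$ in expectation.

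If $\kappa\ge\gamma$, the default model is optimal by (3). Suppose that $\kappa<\gamma$. Then every risk is at least $\kappa$, and the default has excess risk at most $\gamma$. We show that, except with probability $2e^{-cm^6/B^5}$, the list contains a model with risk at most $\kappa+12\gamma^2$. This suffices because $\gamma^2\le m^{-1/2}$. Note that $m^6/B^5\le m$.

Call a record $z$ *typical* if $\mathbb E_{z'}\chi(z,z')\le2\gamma$. By Markov's inequality, typical records have mass at least $1/2$. Give each vertex a weight equal to the mass of its typical records. Call it *heavy* if its weight is at least $u=1/(100B)$, and *light* otherwise.

*Case 1: heavy vertices have total weight at least $1/4$.* While the observed vertices have probability less than $1/8$, each draw finds a new heavy vertex with probability at least $1/8$. By a Chernoff bound, except with probability $e^{-cm}$, the final observed set has probability at least $\min\{1/8,mu/16\}\ge1/b$. Some listed table then has $|\mathbb E\phi-1/b|\le1/B$, and hence risk at most $\kappa+B^{-2}$.

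*Case 2: light vertices have total weight at least $1/4$.* Within each bin, pack the light vertices greedily into cells of weight in $[u,2u)$, and then pack the cells into groups of six. Each bin has less than $11u$ weight left over, and each group weighs less than $12u$. There are therefore at least $(1/4-11uB)/(12u)\ge B$ groups.

In a sample of size $\mathrm{Poisson}(m/2)$, the cells receive a typical record independently, each with probability at least $mu/4$. This sample has size at most $m$ except with probability $e^{-cm}$. So, among $m$ records, some group receives a typical record in each of its cells, except with probability
$$e^{-B(mu/4)^6}+e^{-cm}.$$
Let $h$ be the key defined by these six records. Any record that conflicts with $h$ conflicts with one of the six. Thus $\mathbb E\chi(z,h)\le12\gamma$, and (3) gives risk at most $\kappa+12\gamma^2$.

**Part 2.** Draw a key $h^*$ uniformly. Generate each record by drawing $v$ uniformly from $V$ and copying its bits from $h^*$. Then $\kappa=0$ and $h^*$ has risk zero. Every other model has risk at least $\gamma/4$:

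- The default model has risk $\gamma$.
- Every table has $\mathbb E\phi\le B/|V|=1/(2b)$.
- A key that differs from $h^*$ at $I$ conflicts with every record whose vertex is outside $I$. These records have mass at least $1-5/(2b)$.

If no bin receives six records, the observed vertex set is some $I\in\mathcal I$. No observed record specifies $h_I^*$, so the learner misses $h^*$ with conditional probability at least $1/2$.

It remains to bound the probability $p_n$ that no bin receives six of the $n$ records. Put $y=n^6/B^5\le n$ and let $N'\sim\mathrm{Poisson}(2n)$. Independence of the Poisson bin counts gives
$$\mathbb Ep_{N'}\ge\left(1-\frac{(2n/B)^6}{720}\right)^B\ge e^{-y/5}.$$
Since $p_n$ is nonincreasing in $n$,
$$\mathbb Ep_{N'}\le p_n+\mathbb P[N'<n]\le p_n+e^{-0.3n}.$$
For $n\ge7$, we have $e^{-0.3n}\le\frac12e^{-y/5}$, so $p_n\ge\frac12e^{-y}$. Hence, for some $h^*$, the learner fails with probability at least $\frac14e^{-(n/b^5)^6}$. ∎
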